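# A sharp field threshold for network inference in the asynchronous kinetic Ising model near zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field reconstruction of the asynchronously updated Sherrington-Kirkpatrick (S-K) model has been reported to fail at low temperature $T$ in an external field $\theta$, because the spins freeze. We determine how far any method can get past this obstacle for $N$ spins with fully asymmetric Gaussian couplings and an initial state independent of the couplings. For fixed $\theta$ and large $N$, a spin history of $O(N^2)$ updates determines the couplings to any fixed relative error, uniformly in $0\le T\le3$, and this order is optimal. For $T\le(\ln N)^{-1-\gamma}$, with $\gamma>0$ fixed, there is a sharp threshold at $\theta=\sqrt{\ln\ln N}$. A constant factor below it, $N^{2+o(1)}$ updates suffice. A constant factor above it, no method using polynomially many updates is asymptotically better than setting all couplings to zero. The bounds concern data length, and no claim is made about computing time.

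## I. INTRODUCTION

Network reconstruction infers the interactions in a system from a record of its activity. In a neural recording, many cells may stay in one state for long periods and reveal little about their inputs. It is then important to know whether a failed reconstruction is the fault of the method or of the data.

Zeng, Aurell, Alava and Mahmoudi [1] extended naive mean field (nMF) and Thouless-Anderson-Palmer (TAP) inference [2] to asynchronous updates, and tested both on the asymmetric S-K model. They met two obstacles. The TAP iteration stops converging below $T_c\approx2.1$. With an external field and a low temperature, a frozen state also appears, in which both approximations fail. Here we ask which of these limits can be removed by a better method.

Better methods have since been developed. For synchronous updates, Mézard and Sakellariou [3] derived a mean-field formula that is exact for large fully asymmetric networks, and its zero-field learning curve was computed by the replica method [4]. For asynchronous updates, maximum likelihood was studied in [5]. At weak coupling its error was found numerically to be insensitive to the field.

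Rigorous guarantees for learning symmetric couplings from one trajectory are known when the update times are observed [6,7] and, for bounded degree, when only the flips are observed [8]. Their data lengths grow exponentially in $\max_i(\sum_j|J_{ij}|+|\theta|)/T$. For independent equilibrium samples, the symmetric S-K model can be learned from polynomially many samples at fixed $T>0$ [9], and worst-case lower bounds are known [10]. The upper bounds in [6–9] all diverge as $T\to0$.

We prove an upper bound that is uniform down to $T=0$ and uses only the flips. We also prove a lower bound that holds for every method, even one that is told the update times. Both concern the fully asymmetric Gaussian ensemble of [1], started independently of the couplings.

A heuristic argument explains the scale. If a fraction $\varrho$ of the spins is moving, the effective fields fluctuate by about $\sqrt\varrho$. A fraction of about $\sqrt\varrho\,e^{-\theta^2/2}$ of the fields lies that close to zero, so self-consistency gives $\varrho\approx e^{-\theta^2}$. The network therefore keeps moving, but a typical spin waits a time of roughly $\exp(1/\varrho)$ for a flip. This time stops being polynomial in $N$ at $\theta^2=\ln\ln N$.

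Several ingredients come from earlier work. The counting of fixed points and the square-root spreading of perturbations in asymmetric networks are familiar from [11–13]. We also use Gaussian conditioning as in [14], and the relation between mutual information and prediction error as in [15].

Section II defines the model and states the results. Section III proves the lower bound. Section IV shows that almost all spins stay active below the threshold, and Sec. V deduces the upper bound. Section VI concludes.

## II. ASYMMETRIC S-K MODEL AND RECONSTRUCTION ERROR

The couplings $J_{ij}$, $i\ne j$, are independent centered Gaussians of variance $1/N$, and $J_{ii}=0$. This is the case $k=1$ of [1]. With $J_i$ the $i$th row and $\theta\ge0$, the effective field in the state $x\in\{\pm1\}^N$ is

$$H_i(x)=\theta+J_i\cdot x. \tag{1}$$

Each spin is updated at the rings of its own Poisson clock of rate one. An update sets $s_i=\operatorname{sgn}(H_i+T\zeta)$, where $\zeta$ is a fresh noise variable with distribution function $(1+\tanh z)/2$, and $\operatorname{sgn}0=1$. This gives the Glauber flipping rates

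$$\omega_i=\tfrac12[1-s_i\,g(H_i)],\qquad g(h)=\tanh(h/T), \tag{2}$$

with $g=\operatorname{sgn}$ at $T=0$. We write $\mathcal L$ for the generator. The initial state $s(0)$ is arbitrary but does not depend on $J$.

The data are the spin history $s[0,t]$. The data length $L=Nt$ is the mean number of updates. The parameters $\theta$ and $T$ are known and may depend on $N$. The smallest mean square reconstruction error of any method is

$$\Delta_*^2=\frac{\mathbb E\,\|J-\mathbb E(J\mid s[0,t])\|_F^2}{\mathbb E\,\|J\|_F^2}, \tag{3}$$

where $\|\cdot\|_F$ is the Frobenius norm. It does not increase with $t$, and the estimate $0$ has error $1$.

**Theorem 1.** *The following bounds hold even if the update times are added to the data.*

*(a) For all parameters, $\Delta_*\ge2^{-L/[N(N-1)]}$.*

*(b) Fix $\gamma\in(0,1)$ and put $\Lambda=\min\{e^{\theta^2},1/T,\sqrt N\}$. If $\Lambda\to\infty$ and $t\le\exp(\Lambda^{1-\gamma})$, then $\Delta_*\to1$.*

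Part (a) is a standard counting bound, included for comparison.

**Theorem 2.** *For each $\Delta\in(0,1)$ there is a constant $C_\Delta$ with the following property. If $0\le T\le3$ and*

$$K:=\exp\big[C_\Delta(1+\theta)^8e^{\theta^2}\big]\le N, \tag{4}$$

*then $\Delta_*\le\Delta$ for all $L\ge KN^2$.*

**Corollary.** *Fix $\gamma,\Delta\in(0,1)$, let $N\to\infty$, and suppose $0\le T\le(\ln N)^{-1-\gamma}$.*

- *If $\theta^2\le(1-\gamma)\ln\ln N$, the data length needed for $\Delta_*\le\Delta$ is $N^{2+o(1)}$.*
- *If $\theta^2\ge(1+\gamma)\ln\ln N$, then $\Delta_*\to1$ for all $L\le\exp[(\ln N)^{1+\gamma/2}]$.*

In the first case $K=N^{o(1)}$, so Theorems 1(a) and 2 apply. In the second case $\Lambda\ge(\ln N)^{1+\gamma}$, and Theorem 1(b) applies with $\gamma/4$ in place of $\gamma$.

Both proofs use a counting formula and a crossing estimate. Let $d(x,y)$ be the Hamming distance and $\Phi_i(x)=\operatorname{sgn}H_i(x)$. Let $U(x)=\{i:x_i\ne\Phi_i(x)\}$ be the set of *unstable* spins. Write $x^S$ for $x$ with the spins in $S$ reversed, and $Y_S(x)$ for the set on which $\Phi(x)$ and $\Phi(x^S)$ differ.

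The matrix $(J_{ij}x_j)$ has the same law as $J$. Hence the joint law of the fields $\{H_i(x\circ z)\}_{i,z}$ does not depend on $x$, where $\circ$ is the coordinatewise product. We call this gauge invariance. For $0<a\le1$ and any family $\mathcal A$ of sets, it gives

$$\sum_x\mathbb P\big(|U(x)|\le aN,\ Y_S(x)\in\mathcal A\big)\le(e/a)^{aN}\,\mathbb P\big(Y_S(\mathbf 1)\in\mathcal A\big), \tag{5}$$

where $\mathbf 1$ is the all-plus state. To see this, replace $(\Phi(x),\Phi(x^S))$ by $(\Phi(\mathbf 1),\Phi(\mathbf 1^S))$ in each term. The sum over $x$ then counts a Hamming ball of radius $aN$.

Next let $d(x,y)=\varrho N$ and $p=\mathbb P(\Phi_i(x)\ne\Phi_i(y))$. With an absolute constant $c>0$,

$$p\le2\sqrt\varrho\,e^{-\theta^2/2}, \tag{6}$$

$$p\ge c\sqrt\varrho\,e^{-\theta^2/2}\quad\text{if }\ 2/N\le\varrho\le\tfrac14(1+\theta)^{-2}. \tag{7}$$

Indeed, the two fields are $A\pm B$, where $A$ and $B$ are independent Gaussians with means $\theta$ and $0$. Their variances satisfy $v_A+v_B=v:=1-1/N$ and $\varrho-1/N\le v_B\le\varrho$.

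For (6), represent the two fields as values of $\theta+\sqrt v(Z\cos\vartheta+Z'\sin\vartheta)$, with $Z,Z'$ independent standard Gaussians. The two angles differ by $2\arcsin\sqrt{v_B/v}\le2\pi\sqrt\varrho$. This function has two zeros with probability $e^{-\theta^2/2v}$, and otherwise none. By rotation invariance, its mean number of zeros per unit angle is $e^{-\theta^2/2v}/\pi$, which gives (6).

For (7), use $p=\mathbb P(|A|<|B|)$. We have $\mathbb P(|B|>\sqrt{\varrho/2})\ge0.3$. Since $1/v_A\le1+4\varrho$, the density of $A$ on $[0,\sqrt{\varrho/2}]$ is at least $ce^{-\theta^2/2}$.

## III. THE FROZEN STATE

We first prove Theorem 1(a). The update times are independent of $J$, and given these times the data contain one bit per update. The mutual information between $J$ and the data is therefore at most $L\ln2$. By the Gaussian rate-distortion bound, it is at least $N(N-1)\ln(1/\Delta_*)$.

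For part (b) we may take $t=\exp(\Lambda^{1-\gamma})$. In this section constants may depend on $\gamma$. Put $\phi=\Lambda^{-1+\gamma/2}$. Since $\phi N\ge\Lambda^{\gamma/2}\sqrt N$ and $\ln t\le\sqrt N$, a union of $O(tN^2)$ events of probability $e^{-\phi N}$ has vanishing probability.

**Lemma 1.** *There is a deterministic $t_1=O(\ln\Lambda)$ such that, with probability tending to one, $d(s(u),s(t_1))\le C\phi N$ for all $u\in[t_1,t]$.*

*Proof.* Put $M=8/\gamma$ and $m=\lceil4(M+1)\rceil$, and define checkpoints $u_r=r\ln(2m)$. Window $r$ is the interval $[u_r,u_{r+m}]$.

Call spin $i$ *restless* in this window if $\Phi_i(s(u_r))$ differs from the outcome of one of its updates in the window, or from $\Phi_i$ at one of the checkpoints in the window. Let $A_r$ be the set of restless spins and $B_r=U(s(u_r))\setminus A_r$. Write their sizes as $a_rN$ and $b_rN$.

A spin in $B_r$ flips only at its first update in the window. A spin outside $A_r\cup B_r$ does not flip, and it is stable at all checkpoints of the window.

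*Step 1.* We show that, with probability tending to one, every window starting before time $t$ satisfies

$$a_r\le\max(\phi,Mb_r). \tag{8}$$

We sum over all starting states $x$ of the window. Condition on the clocks in the window, and let $n_i$ be the number of updates of spin $i$. Fix candidate sets $A,B$ of sizes $aN,bN$. For each $i\in A$, fix which of its updates are flips; there are $2^{n_i}$ choices. These choices determine a path $z(u)$ with $s(u)=x\circ z(u)$.

If the trajectory from $x$ follows these choices, then $x_i=\Phi_i(x)$ off $A\cup B$, and $x_i=-\Phi_i(x)$ on $B$. Also, each spin of $A$ is restless when the fields are evaluated along the deterministic path $x\circ z$. By gauge invariance we may evaluate all fields along $z$ instead. The conditions off $A$ then leave only $2^{|A|}$ values of $x$. Since the rows are independent, the sum of the probabilities over $x$ is at most

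$$\prod_{i\in A}2(n_i+m)\,p,\qquad p=2\sqrt{(a+b)/\Lambda}+1/\Lambda .$$

Here we used (6) and $\mathbb P(|H_i|\le T|\zeta|)\le T$.

Summing over the choices of flips and averaging over the clocks gives $(Cp)^{aN}$. If $a>\max(\phi,Mb)$, then $p/a\le4\Lambda^{-\gamma/4}$. The sum over sets $A,B$ of these sizes is then at most

$$(e/b)^{bN}(eCp/a)^{aN}\le\big[(eM\Lambda)^{1/M}\,4eC\Lambda^{-\gamma/4}\big]^{aN}\le e^{-\phi N}.$$

A union bound over sizes and windows proves (8).

*Step 2.* Let $E_q$ be the set of spins in $U(s(u_q))$ that are not updated during $[u_q,u_{q+1}]$. Given the past, each spin of $U(s(u_q))$ belongs to $E_q$ independently with probability $1/(2m)$. By the Chernoff bound,

$$|E_q|\le|U(s(u_q))|/m+\phi N$$

except with probability $e^{-\phi N}$. We may assume this at all checkpoints of the windows considered.

For $r<q\le r+m$ we have $U(s(u_q))\subset A_r\cup B_r$. The sets $B_q\setminus E_q$ with $q$ in this range are disjoint, because a spin in $B_q\setminus E_q$ is stable at the next $m$ checkpoints. Together with (8), this gives

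$$\sum_{q=r+1}^{r+m}b_q\le2(a_r+b_r)+m\phi\le2(M+1)b_r+(m+2)\phi .$$

So some $q$ in this range has $b_q\le b_r/2+2\phi$.

Iterate from $r=0$, and put $t_1=m\ln(2m)\lceil\log_2(1/\phi)\rceil$. Every $u\in[t_1,t]$ then lies in a window with $b_r\le5\phi$, and hence with $a_r+b_r\le\phi_1:=5(M+1)\phi$. Thus $s(u)$ is within distance $\phi_1N$ of a state that has at most $\phi_1N$ unstable spins.

*Step 3.* It remains to show that all such states are close to each other. If $x$ and $x^S$ are two of them and $|S|=\varrho N$, then $Y_S(x)$ contains all but $2\phi_1N$ elements of $S$. Let $\varrho\ge24\phi_1/\gamma$ and $p=2\sqrt{\varrho/\Lambda}$. By (5) and (6), the mean number of such pairs is at most

$$(e/\phi_1)^{\phi_1N}(2e/\varrho)^{\varrho N}p^{(\varrho-2\phi_1)N}\le\Lambda^{3\phi_1N}\big(4e\Lambda^{-\gamma/4}\big)^{\varrho N}\le e^{-\phi N}.$$

Summing over $|S|$ completes the proof. ∎

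*Proof of Theorem 1(b).* Fix $i$. Let $\tilde s$ have the same initial state, clocks and noise as $s$, but let every update of spin $i$ give $+1$. Then $\tilde s$ is independent of $J_i$ and of the noise variables of spin $i$. The two processes agree until the first update $u$ of spin $i$ with $\theta+J_i\cdot\tilde s(u-)+T\zeta<0$.

On the event of Lemma 1, such an update before time $t$ requires one of the following:

- $T\zeta<-1$ at an update of spin $i$;
- $J_i\cdot\tilde s<2-\theta$ at time $t_1$, or at an update of spin $i$ before $t_1$;
- $J_i\cdot[\tilde s(u-)-\tilde s(t_1)]<-1$ at an update of spin $i$ with $d(\tilde s(u-),\tilde s(t_1))\le C\phi N$.

Condition on $\tilde s$ and the clocks. The Gaussian variable in the last item has variance at most $4C\phi$. Therefore, uniformly in $i$,

$$\mathbb P(s\ne\tilde s\text{ on }[0,t])\le o(1)+te^{-2\Lambda}+(t_1+1)e^{-(\theta-2)^2/2}+te^{-1/(8C\phi)}\to0. \tag{9}$$

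Let $D$ and $\tilde D$ be the two histories together with their update times. Let $\hat J_i=\mathbb E(J_i\mid D)$, and let $\mathbf n(D)$ be a unit vector along $\hat J_i$. Since $\tilde D$ is independent of $J_i$,

$$\mathbb E|\hat J_i|=\mathbb E\,J_i\cdot[\mathbf n(D)-\mathbf n(\tilde D)]\le2\,\mathbb P(D\ne\tilde D)^{1/2}\to0 .$$

Hence $\mathbb E|\hat J_i|^2\le(\mathbb E|\hat J_i|\;\mathbb E|J_i|^3)^{1/2}\to0$. The squared error $1-\sum_i\mathbb E|\hat J_i|^2/(N-1)$ therefore tends to one. ∎

## IV. THE ACTIVE STATE

We now assume the hypotheses of Theorem 2. From here on $c$ and $C$ are absolute constants. Fix $\varepsilon\in(0,1/10)$. We shall prove $\Delta_*^2\le C\varepsilon$.

Put $\Gamma=\exp[(1+\theta)^8e^{\theta^2}]$. A parameter is *moderate* if it lies between $\Gamma^{-A}$ and $\Gamma^A$, with $A$ depending only on $\varepsilon$. We choose finitely many moderate parameters in succession, and choose $C_\Delta$ last. By (4), $N$ is then as large as we wish, and these parameters lie between $N^{-1/100}$ and $N^{1/100}$. An event is *negligible* if its probability is $O(\exp(-N^{1/4}))$. All times below lie in $[0,N^2]$.

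Set

$$\delta=c_1(1+\theta)^{-4}e^{-\theta^2},\qquad\eta=c_2(1+\theta)^{-2}\delta,\qquad\sigma=\sqrt\eta/10 . \tag{10}$$

Choose the absolute constant $c_1$ so small that $\delta\ln(e/\delta)$ is at most a sufficiently small multiple of $\sqrt\delta\,e^{-\theta^2/2}$. Then choose $c_2$ so that $\eta\ln(e/\eta)\le\delta/4$.

Let $G$ be $J$ with independent Gaussians of variance $1/N$ placed on the diagonal. Standard Gaussian and binomial tail bounds give the following, outside a negligible event.

**(R)** The operator norms of $G$ and $J$ are at most $3$. All entries satisfy $|G_{ij}|\le N^{-1/3}$. Each row of $J$ has at most $\eta N/2$ entries of modulus below $\eta/(4\sqrt N)$.

All flipping rates are at most $1$, and those of unstable spins are at least $1/2$. For a fixed state $y$, the function $f(x)=e^{-d(x,y)}$ therefore obeys

$$\mathcal Lf\le\Big[(e-1)d-\tfrac12(1-e^{-1})(|U|-d)\Big]f\le(2.1\,d-0.3\,|U|)f . \tag{11}$$

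**Lemma 2.** *Outside a negligible event, $|U(s(u))|\ge\eta N$ for all $u\le N^2$.*

*Proof.* Let $Q=\{x:|U(x)|\le\eta N\}$. Outside a negligible event, $J$ has three properties.

(i) $|Q|\le e^{\delta N/2}$. This follows from (5) and Markov's inequality.

(ii) If $x\in Q$ and $\delta N\le|S|\le2\delta N$, then $|U(x^S)|\ge14\delta N$. Otherwise $|Y_S(x)|\le17\delta N$. By (7), $|Y_S(\mathbf 1)|$ is a sum of independent indicators with mean at least $c\sqrt\delta\,e^{-\theta^2/2}N$. It is at most $17\delta N$ with probability at most $\exp(-c\sqrt\delta\,e^{-\theta^2/2}N/8)$. By the choice of $c_1$, this outweighs the factor in (5) and the number of sets $S$.

(iii) No state of $Q$ is within distance $2\delta N$ of $s(0)$. In a fixed state the spins are unstable independently, each with probability at least $\mathbb P(H_i<0)$. This is at least half the crossing probability in (7). The Chernoff estimate of (ii), with a union bound over the ball, thus applies again.

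Fix such a $J$ and a state $y\in Q$. By (ii) and (11), $f$ is a supermartingale while $\delta N\le d(s,y)\le2\delta N$. Each entry into this shell from outside leads to an exit on the inside with probability at most $e^{1-\delta N}$. The mean number of entries is at most $N^3$. Summing over $y\in Q$ proves the lemma. ∎

**Lemma 3.** *Fix $u$. Let $V\subset\mathbb R^N$ be a subspace of dimension at most $\sqrt N$, determined by the history up to time $u$. Outside a negligible event, the Euclidean distance of $s(u+1)$ from $V$ is at least $\sigma\sqrt N$.*

*Proof.* Condition on $J$ and the past. When $|U|\ge\eta N$, Eq. (11) gives

$$\mathcal Lf\le-0.09\,\eta Nf+3Ne^{-0.1\eta N}.$$

Kill the process when $|U|<\eta N$. The mean of $f(s(u+1))$ on survival is then at most $4Ne^{-0.09\eta N}$. So the process survives and ends within Hamming distance $0.04\eta N$ of a given $y$ with probability at most $4Ne^{-0.05\eta N}$.

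The ball of radius $\sqrt N$ in $V$ has a $\sigma\sqrt N$-net with at most $(3/\sigma)^{\sqrt N}$ points. The states within $\sigma\sqrt N$ of $V$ are therefore covered by that many Hamming balls of radius $4\sigma^2N=0.04\eta N$. A union bound and Lemma 2 finish the proof. ∎

The next lemma replaces continuity of $g$, which fails at $T=0$.

**Lemma 4.** *Let $\mathcal I$ be an interval of length at least one, and let $\nu$ be moderate. Let $H'(u)$ be any process with $\mathbb E|H(s(u))-H'(u)|^2\le\nu N$ on $\mathcal I$. Then*

$$\mathbb E\int_{\mathcal I}\sum_i|g(H_i)-g(H_i')|\,du\le C\eta^{-3}\nu^{1/3}N|\mathcal I| . \tag{12}$$

*Proof.* Put $\xi=\nu^{1/3}$. For $a\in\mathbb R$ let $\psi(h)=\sqrt{\xi^2+(h-a)^2}$ and $\Psi=\sum_i\psi(H_i)$. The function $\psi$ is convex, $|\psi'|\le1$, and $\psi''\ge c/\xi$ on $[a-2\xi,a+2\xi]$.

The drift of $s$ is the vector with entries $b_j=-2s_j\omega_j$, and $|b|\le2\sqrt N$. Under (R), the first-order part $\sum_i\psi'(H_i)(Jb)_i$ of $\mathcal L\Psi$ is at least $-6N$. Hence

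$$\mathcal L\Psi\ge-6N+\frac c\xi\sum_{i:\,|H_i-a|\le\xi}\ \sum_j\omega_jJ_{ij}^2 .$$

When $|U|\ge\eta N$, the inner sum is at least $\eta^3/64$. Also, $\Psi$ varies by at most $6N$ over all states. Dynkin's formula and Lemma 2 give

$$\mathbb E\int_{\mathcal I}\#\{i:|H_i-a|\le\xi\}\,du\le C\eta^{-3}\xi N|\mathcal I| .$$

Now $|g(h)-g(h')|$ is twice the probability that $h+T\zeta$ and $h'+T\zeta$ have different signs. Different signs require $|h+T\zeta|\le\xi$ or $|h-h'|>\xi$. Use the last display with $a=-T\zeta$ for the first event, and Chebyshev's inequality for the second. ∎

We now show that the activity reaches almost every spin. From here on a *window* is an interval of length $\tau=4m^2$, with $m$ as in the next lemma. Time within a window is measured from its start.

**Lemma 5.** *There are moderate integers $m\ge3$ and $1/h\ge300m/\varepsilon$ such that each fixed window has the following property with probability at least $1-\varepsilon$. For every list of $m$ times in $[1,\tau]\cap h\mathbb Z$ with gaps at least one, all but $\varepsilon N$ spins satisfy each of*

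$$s_iH_i\le-1,\qquad H_i\ge1,\qquad H_i\le-1 \tag{13}$$

*at some time of the list. The three times may differ.*

*Proof.* Put $R=\theta+4/\sqrt\varepsilon$ and

$$\rho=e^{-1}\,\mathbb P\big(\sigma Z/\sqrt2\ge R+2\big),\qquad m=\lceil16/(\varepsilon\rho)\rceil,$$

where $Z$ is a standard Gaussian. By (10), $m$ is moderate. Let $n=\tau/h$ and $q=h^{1/4}$, with $h$ to be chosen. We show that the trajectory on the grid is likely to equal one of $e^{2N}$ processes, each of which has independent coordinates.

*The auxiliary processes.* A *label* consists of:

- a state $y_0$;
- an array $(c_{kl})_{0\le l\le k\le n}$ with entries in $N^{-1}\mathbb Z$;
- a set $\mathcal E$ of at most $qN$ pairs $(i,k)$ with $0\le k<n$.

We require

$$\sum_lc_{kl}^2\le1\ \text{ for all }k,\qquad\sum_{l>k-1/h}c_{kl}^2\ge\sigma^2/2\ \text{ for }k\ge1/h. \tag{14}$$

For a small enough moderate $h$ we have $q\ln(en/q)\le1$. There are then at most $2^N(2N+1)^{(n+1)^2}e^N\le e^{2N}$ labels.

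Given a label and states $y_0,\dots,y_k$, let $\mathbf e_0,\dots,\mathbf e_k$ be their Gram-Schmidt vectors. If a residual vanishes, choose the next orthogonal unit vector by a fixed rule. Put

$$Z_k=\sqrt N\,G\mathbf e_k,\qquad\tilde H_{k,i}=\theta+\sum_{l\le k}c_{kl}Z_{l,i}.$$

If spin $i$ is not updated in $(kh,(k+1)h]$, set $y_{k+1,i}=y_{k,i}$. Otherwise set $y_{k+1,i}=\operatorname{sgn}(\tilde H_{k,i}+T\zeta)$, using the noise of its last update there, and reverse this sign if $(i,k)\in\mathcal E$.

Condition on the clocks and noise of the window. Each $\mathbf e_k$ is determined by $Z_0,\dots,Z_{k-1}$ and is orthogonal to the earlier vectors. Thus the $Z_k$ are independent standard Gaussian vectors, independent of the clocks and noise. For a fixed label, the sequences $(y_{k,i},\tilde H_{k,i})_k$ are consequently independent over $i$.

*The true trajectory has a label.* Take $y_0$ to be the state at the start of the window, and form the $\mathbf e_l$ from the true states $s(kh)$. Let $c_{kl}$ be $s(kh)\cdot\mathbf e_l/\sqrt N$, rounded toward zero. Let $\mathcal E$ contain exactly the pairs at which the sign rule gives the wrong value. Then $y_k=s(kh)$ by induction.

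Lemma 3, applied at each grid time, gives (14). Under (R), we have $|\tilde H_{k,i}-H_i(s(kh))|\le N^{-1/4}$ for all $i,k$.

The vector $\tilde H_k$ is determined by $G$ and the history up to time $kh$. For $u\in[kh,(k+1)h]$ it satisfies $\mathbb E|H(s(u))-\tilde H_k|^2\le ChN$, because on average $hN$ updates occur in this interval. By Lemma 4,

$$\mathbb E|\mathcal E|\le C\eta^{-3}h^{1/3}N\tau .$$

For a small enough moderate $h$, we therefore have $|\mathcal E|\le qN$ with probability at least $1-\varepsilon/2$.

*The estimate for one label.* Fix a label, a list $v_r=k_rh$, and a spin $i$. Let $M_r$ be the part of $\tilde H_{k_r,i}$ consisting of $\theta$ and the terms with $l\le k_r-1/h$. Condition on these $Z_l$, and on the clocks and noise up to time $v_r-1$. This determines $M_r$, the value of the spin at time $v_r-1$, and everything at the earlier times of the list.

The rest of $\tilde H_{k_r,i}$ is a centered Gaussian of variance at least $\sigma^2/2$. Independently, the spin receives no update in $(v_r-1,v_r]$ with probability $e^{-1}$. If $|M_r|\le R$, each of the events

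$$y_{k_r,i}\tilde H_{k_r,i}\le-2,\qquad\tilde H_{k_r,i}\ge2,\qquad\tilde H_{k_r,i}\le-2$$

thus has conditional probability at least $\rho$.

By (14), $\mathbb P(|M_r|>R)\le2e^{-8/\varepsilon}$. By Markov's inequality, $|M_r|>R$ holds for more than half of the indices with probability at most $4e^{-8/\varepsilon}$. So the probability that one of the three events never occurs is at most

$$4e^{-8/\varepsilon}+3(1-\rho)^{m/2}\le e^{-7/\varepsilon}.$$

By independence, more than $\varepsilon N$ spins fail with probability at most $2^Ne^{-7N}$. A union bound over the labels and the at most $2^{n+1}$ lists completes the proof. ∎

It follows that the state cannot avoid a large set of directions for long.

**Lemma 6.** *Let $\Sigma$ be a symmetric matrix determined before the window, with eigenvalues in $[0,1/N]$ and $\operatorname{tr}\Sigma\ge4\varepsilon$. Put $\kappa=\varepsilon^4/(600m^2)$. On the event of Lemma 5, and outside a further event of probability $\varepsilon$, the bound $s^\top\Sigma s\ge\kappa$ holds throughout the window except on at most $m$ intervals of length two.*

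*Proof.* The set $B=\{j:\Sigma_{jj}\ge2\varepsilon/N\}$ has at least $2\varepsilon N$ elements. For $F=s^\top\Sigma s$,

$$\mathcal LF=4\sum_j\omega_j\big[\Sigma_{jj}-s_j(\Sigma s)_j\big]\ge4\varepsilon\,\frac{|U\cap B|}N-4\sqrt F . \tag{15}$$

The martingale part of $F$ has predictable variation at most $64/N$ per unit time. By Doob's inequality, its modulus stays below $N^{-1/4}$ except with probability $64\tau/\sqrt N$.

Put $a=\varepsilon/m$ and $\ell=a/300$, so that $h\le\ell$. Outside a negligible event, each interval $[v,v+2\ell]$ starting at a grid time contains at most $4\ell N$ updates.

Call a grid time *poor* if fewer than $aN$ spins of $B$ have $s_jH_j\le-1$. By Lemma 5, there are no $m$ poor times in $[1,\tau]$ with gaps at least one. The poor times and $[0,1]$ are therefore covered by $m$ intervals of length one.

Let $v$ be a grid time that is not poor. At any time in $[v,v+2\ell]$, at most $4\ell N$ spins have been updated since $v$. By (R), at most $144\ell N$ fields differ by one or more from their values at $v$. Hence $|U\cap B|\ge aN/2$ throughout this interval.

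By (15), $\mathcal LF\ge\varepsilon a$ there whenever $F\le(\varepsilon a/4)^2$. Integrate from $v$, or from the last time at which $F$ exceeded this level. On $[v+\ell,v+2\ell]$ we obtain

$$F\ge\min\{(\varepsilon a/4)^2,\ \varepsilon a\ell\}-2N^{-1/4}\ge\kappa .$$

Extending each of the $m$ covering intervals by one unit to the right proves the lemma. ∎

## V. THE PERFORMANCE OF OPTIMAL INFERENCE

A *record* of a time interval is its spin history, with or without the update times. We call it *full* if the update times are included. Write $\omega_i^W$ for the rate (2) computed from a matrix $W$ along the true trajectory.

We show that a long record predicts the rates. We then deduce that a full record determines the couplings, and finally remove the update times.

**Lemma 7.** *For every moderate $\chi$ there is a moderate $\alpha$ with the following property. Take a record, of either kind, of a fixed interval of length $t\ge\alpha N$ made up of whole windows. For each window, let $D$ be the part of the record up to its start. Draw $W$ from the conditional law $\mu_D$ of $J$ given $D$, using independent randomness. Then, averaged over windows and spins,*

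$$\mathbb E\int_{\rm window}(\omega_i^W-\omega_i^J)^2\,du\le\chi . \tag{16}$$

*Proof.* Let $J'=J+\sqrt\nu\,J''$, where $J''$ is an independent copy of $J$. The mutual information of $J$ and $J'$ is at most $N^2\ln(1+1/\nu)$.

Suppose that $J'$ and the clocks and noise of the interval are given. The clocks and noise are independent of $(J,J')$. The record is then specified by its initial state and by the set of updates whose outcome $J'$ predicts wrongly. By Lemma 4, this set has mean size at most $\lambda Nt$, where $\lambda=C\eta^{-3}\nu^{1/3}$. For $\lambda\le1/2$, coding it with independent Bernoulli$(\lambda)$ bits bounds its entropy by $3\sqrt\lambda\,Nt$. Consequently

$$\iota:=\frac{I(J;\text{record})}{Nt}\le\frac{1+\ln(1+1/\nu)}\alpha+3\sqrt\lambda .$$

Choosing $\nu$ and then $\alpha$ makes $\iota$ smaller than any prescribed moderate number.

The rows of $J$ are independent, so $\sum_iI(J_i;\text{record})\le I(J;\text{record})$. Let $X$ be the record of one window. By the chain rule, $I(J_i;X\mid D)$ is at most $\iota\tau$ on average. This quantity is the relative entropy of the law of $(J_i,D,X)$ with respect to that of $(W_i,D,X)$.

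Consider the loss

$$\mathcal R(W_i)=\int_{\rm window}(\omega_i^W)^2\,du-2\sum_{\text{flips }u\text{ of spin }i}\omega_i^W(u-),$$

where the sum is over the window. Its second moment is at most $C\tau^2$ under both laws. The flips have intensity $\omega_i^J$, so $\mathbb E\mathcal R(W_i)-\mathbb E\mathcal R(J_i)$ equals the left side of (16).

For any two laws $P,Q$, Cauchy-Schwarz and the bound of the squared Hellinger distance by the relative entropy give

$$|\mathbb E_Pf-\mathbb E_Qf|^2\le2(\mathbb E_Pf^2+\mathbb E_Qf^2)\,\mathrm{KL}(P\|Q).$$

The average in (16) is therefore at most $C\tau\sqrt{\iota\tau}$. ∎

To pass from rates to couplings, introduce a *reference model*. In it, the interval starts from a uniformly random state independent of $J$. The posterior of $J$ in this model, given a full record $D$, is a product $\pi_D=\prod_i\pi_{D,i}$ over rows:

$$\pi_{D,i}(dw)\propto e^{-N|w|^2/2}\prod_{\text{updates }u\text{ of spin }i}\big[1+s_i(u)\,g(\theta+w\cdot s(u-))\big]\,dw,\qquad w_i=0. \tag{17}$$

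Each factor in the product is log-concave in $w$, also at $T=0$. We use three known facts about a probability law $\pi$ whose density is $e^{-N|w|^2/2}$ times a log-concave function.

- **(F1)** Its covariance has eigenvalues at most $1/N$ [16].
- **(F2)** A linear functional of variance $v>0$ has a log-concave density, which is bounded by $v^{-1/2}$ [17].
- **(F3)** Any law $\mu$ can be coupled to $\pi$ with mean square distance at most $2\,\mathrm{KL}(\mu\|\pi)/N$. This is Talagrand's transport inequality, in the form given in [18].

Write $\bar\pi_D$ for the mean of $\pi_D$, and $\Sigma_i$ for the covariance of $\pi_{D,i}$. The true joint law of $(J,D)$ has density at most $2^N$ with respect to the reference law. Since $\pi_D$ is a product, the row marginals $\mu_{D,i}$ of the true posterior satisfy

$$\sum_i\mathbb E\,\mathrm{KL}(\mu_{D,i}\|\pi_{D,i})\le\mathbb E\,\mathrm{KL}(\mu_D\|\pi_D)\le N\ln2 . \tag{18}$$

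**Lemma 8.** *There is a moderate multiple $\alpha_1$ of $\tau$ such that the full record of any fixed interval of length $\alpha_1N$ satisfies*

$$\mathbb E\|J-\mathbb E(J\mid\text{record})\|_F^2\le C\varepsilon N .$$

*Proof.* Choose a window and a spin $i$ uniformly, and take $D$ and $W$ as in Lemma 7. Put $\hat H_i(u)=\theta+W_i\cdot s(u)$ and $\xi=\sqrt\kappa\,e^{-1/\varepsilon}/4$. We show that

$$\mathbb P(\operatorname{tr}\Sigma_i\ge4\varepsilon)\le C\varepsilon. \tag{19}$$

The idea is that $\hat H_i$ must nearly vanish when $H_i$ crosses zero, and a widely spread posterior makes this unlikely.

*Continuity of the fields.* There is a moderate $\ell'<1$ such that, with probability at least $1-C\varepsilon$, both $H_i$ and $\hat H_i$ vary by at most $\xi$ on every interval of length $\ell'$ in the window.

To see this, note that $W$ has the law of $J$, so it obeys the same norm and entry bounds. The drift of $\hat H_i$ is $(Wb)_i$, and $\sum_i\int_0^\tau(Wb)_i^2\,du\le36N\tau$. For all but $\varepsilon N$ spins, the drift thus contributes at most $6\sqrt{\ell'\tau/\varepsilon}$ over any such interval.

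The martingale part has jumps at most $2N^{-1/3}$ and predictable variation at most $36$ per unit time. Freedman's inequality [19] says that a martingale with jumps at most $j$ and predictable variation at most $v$ reaches modulus $y$ with probability at most $2\exp[-y^2/(2v+2jy)]$. An oscillation above $\xi/2$ on some interval of length $\ell'$ therefore has probability at most $C(\tau/\ell')\exp(-c\xi^2/\ell')$. The same estimates hold for $H_i$, and a small moderate $\ell'$ gives the claim.

*A useful crossing.* Cut the window into $4m$ pieces $[jm,(j+1)m]$. Apply Lemma 5 to the list $jm+1,\dots,(j+1)m$ in each piece. Each piece has at most $\varepsilon N$ exceptional spins. So all but $2\varepsilon N$ spins have both $H_i\ge1$ and $H_i\le-1$, at listed times, in more than $2m$ pieces.

If $\operatorname{tr}\Sigma_i\ge4\varepsilon$, Lemma 6 applies to $\Sigma_i$, and its exceptional intervals meet at most $2m$ pieces. Outside an event of probability $C\varepsilon$, there is then a piece on which $s^\top\Sigma_is\ge\kappa$ throughout and $H_i$ passes both levels.

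The average of $g(H_i)$ over $[u-\ell',u]$ is continuous in $u$, and it takes both signs in this piece. We can therefore choose a time $u_*$, without looking at $W$, such that

$$\int_{u_*-\ell'}^{u_*}g(H_i)\,du=0,\qquad s(u_*)^\top\Sigma_i\,s(u_*)\ge\kappa . \tag{20}$$

*The predicted field is unlikely to be large.* If $|\hat H_i(u_*)|>2\xi$, then $g(\hat H_i)$ keeps one sign on $[u_*-\ell',u_*]$. Since $T\le3$, its modulus there is at least $\tanh(\xi/3)\ge\xi/4$. By (20) and Cauchy-Schwarz,

$$\int_{\rm window}(\omega_i^W-\omega_i^J)^2\,du\ge\ell'\xi^2/64 .$$

Choose $\alpha_1$ from Lemma 7 with $\chi=\varepsilon\ell'\xi^2/64$. This event then has probability at most $\varepsilon$.

*It is also unlikely to be small.* By (F2) and (20), the slab $\{w:|\theta+w\cdot s(u_*)|\le2\xi\}$ has $\pi_{D,i}$-probability at most $4\xi/\sqrt\kappa=e^{-1/\varepsilon}$. Given $J$ and the whole record, $W_i$ has law $\mu_{D,i}$. We use the entropy inequality

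$$\mu(A)\le\frac{\mathrm{KL}(\mu\|\pi)+\ln2}{\ln[1/\pi(A)]}.$$

Together with (18), it shows that the probability that $u_*$ is defined and $|\hat H_i(u_*)|\le2\xi$ is at most $2\varepsilon$. This proves (19).

By (F1), $\operatorname{tr}\Sigma_i\le1$. So $\mathbb E\sum_i\operatorname{tr}\Sigma_i\le C\varepsilon N$ at the start of some fixed window. For that window, (F3) and (18) give

$$\mathbb E\|J-\bar\pi_D\|_F^2\le2\,\mathbb E\sum_i\operatorname{tr}\Sigma_i+4\ln2\le C\varepsilon N .$$

The conditional mean given the whole record is at least as accurate. ∎

*Proof of Theorem 2.* Choose a moderate $\lambda<1$ with $\alpha_1\lambda[2+\ln(1/\lambda)]\le\varepsilon/2$. Let $t=\alpha_2N$, where $\alpha_2$ is a large moderate multiple of $\alpha_1$, and let $X=s[0,t]$. Now draw $W$ from the conditional law of $J$ given the entire history $X$, using independent randomness. Then

$$\mathbb E\|J-W\|_F^2=2(N-1)\Delta_*^2 . \tag{21}$$

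At each time, $\mathbb E(\omega_i^J-\omega_i^W)^2=2\,\mathbb E\operatorname{Var}(\omega_i^J\mid X)$. This is at most twice the mean square error of the predictor in Lemma 7, applied without update times. For $\alpha_2$ large enough, there is therefore a deterministic interval $\mathcal I\subset[0,t]$ of length $\alpha_1N$ with

$$\mathbb E\int_{\mathcal I}\sum_i|\omega_i^J-\omega_i^W|\,du\le\lambda\alpha_1N^2 . \tag{22}$$

Given $(J,W,X)$, the updates that cause no flip form independent Poisson processes with intensities $r_i=1-\omega_i^J$. Put $r_i'=1-\omega_i^W$. By thinning, split these updates in $\mathcal I$ into a process $\Pi$ with intensities $\min(r_i,r_i')$ and a process $\Pi'$ with intensities $(r_i-r_i')_+$. Let $D'=(X_{\mathcal I},\Pi)$, where $X_{\mathcal I}$ is the history on $\mathcal I$. The law of $(J,W,D')$ is symmetric under the exchange of $J$ and $W$.

Compare the law of $(J,D',\Pi')$ with a second law. Under the second law, $D'$ is a full record of the reference model with couplings $J$, and $\Pi'$ is an independent Poisson process of intensity $\lambda$ for each spin.

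The relative entropy of Poisson processes with intensities $r$ and $\tilde r$ is $\int[r\ln(r/\tilde r)-r+\tilde r]$. We apply this given $(J,W,X)$ and then use convexity. By (22), the relative entropy of the two laws is at most

$$N\ln2+\mathbb E\int_{\mathcal I}\sum_i\Big\{(r_i-r_i')_+\big[1+\ln(1/\lambda)\big]+\lambda\Big\}\,du\le\varepsilon N^2 .$$

Under the second law, the conditional law of $J$ given $(D',\Pi')$ is $\pi_{D'}$. Hence (F3) gives

$$\mathbb E\big\|\mathbb E(J\mid D',\Pi')-\bar\pi_{D'}\big\|_F^2\le2\varepsilon N .$$

Under the true law, $(D',\Pi')$ contains the full record of $\mathcal I$. Lemma 8 therefore yields $\mathbb E\|J-\bar\pi_{D'}\|_F^2\le C\varepsilon N$. By symmetry, the same bound holds with $W$ in place of $J$. Equation (21) now gives $\Delta_*^2\le C\varepsilon$.

Finally, choose $\varepsilon$ with $C\varepsilon\le\Delta^2$. Take $C_\Delta$ large enough for the conventions of Sec. IV to hold and for $\alpha_2\le K$. ∎

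## VI. CONCLUSION

The two obstacles met in [1] are of different kinds. The critical temperature belongs to the TAP approximation. For fixed $\theta$ and large $N$, a spin history of order $N^2$ updates determines the fully asymmetric network to any fixed relative error, on the whole range from $T_c$ down to zero.

The frozen state can defeat every method. For $T\le(\ln N)^{-1-\gamma}$, the necessary data length jumps from $N^{2+o(1)}$ to a superpolynomial value as the field passes $\sqrt{\ln\ln N}$. This field is far weaker than the value $\sqrt{2\ln N}$ needed to make the all-plus state stable.

The results are asymptotic, and their constants are not meant for systems as small as those simulated in [1]. The upper bound is attained by the posterior mean, for which we give no efficient algorithm. For fixed $\theta$, we have not shown that the prefactor of $N^2$ must itself be doubly exponential in $\theta^2$. The proofs also use the independence of the rows of $J$, so partially symmetric couplings remain open.
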